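# An Optimality Theorem for Orthogonal Matching Pursuit and the Sharp Range of the Extended BIC in High-Dimensional Linear Regression Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Greedy variable screening produces a path of $n$ nested models and leaves the choice among them to an information criterion. Whether this works depends on how fast the path fits noise. We determine that rate for $d\gg n$ Gaussian predictors with a well-conditioned covariance matrix. After $tn$ steps, orthogonal matching pursuit (OMP) and forward regression have residual variance $\sigma^2(d/n)^{-2E+o(1)}$, where $E=-\log(1-t)$. No sequential screening procedure has a larger exponent. This holds even if it searches exhaustively over blocks of $o(n)$ predictors, backtracks, and ends with best subset selection among $n(d/n)^{o(1)}$ admitted predictors. For independent predictors and $d\gg n^2$, we find the optimal exponent for every block size. It increases to $t/(1-t)$, the exponent of best subset selection. These results give sharp thresholds for the extended BIC. Comparing the first $n/2$ models succeeds for $d=n^\kappa$ when $\kappa<4.883\ldots$ and fails above that value. For independent predictors with $\log n\ll\log d=O(\sqrt n)$, the longest safe path has length asymptotic to $3n\log(n/\log d)/\log d$.

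## 1. Introduction

Variable screening reduces a regression with $d\gg n$ predictors to a model small enough for ordinary inference. A standard recipe has two stages. First, a greedy algorithm such as forward regression (FR) or orthogonal matching pursuit (OMP) generates nested models $S^{(1)}\subset\dots\subset S^{(n)}$. Then one of them is chosen by the extended BIC [1],

$$\mathrm{BIC}(S)=\log\frac{R(S)}{n}+\lambda\frac{|S|}{n},\qquad \lambda=\log n+2\log d, \tag{1}$$

where $R(S)$ is the residual sum of squares. Wang [2] for FR, and Xie, Li, Shi, and Lu [3] for OMP, showed that the chosen model contains all relevant predictors.

This guarantee concerns only the beginning of the path and does not say that the chosen model is small. Indeed $R(S^{(n)})=0$, so the minimizer over the whole path is the saturated model. The simulations in [3] show the criterion falling, rising, and turning down again near $n$, and the authors suggest comparing only $n/2$ models. To decide whether such a rule works, one must know how fast the greedy path fits noise. This leads to a broader question. How much of the fit of best subset selection does greedy search lose, and can a more elaborate search recover it?

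We answer these questions for Gaussian designs. Write the residual variance of a model with $tn$ predictors as $\sigma^2(d/n)^{-2E}$.

1. OMP and FR have the exponent $E=-\log(1-t)$.
2. No sequential screening procedure that admits $o(n)$ predictors at a time, and $n(d/n)^{o(1)}$ in all, does better. The bound is unconditional and allows unlimited computation on the admitted predictors.
3. For independent predictors and $d\gg n^2$, best subset selection has the larger exponent $t/(1-t)$. An explicit formula gives the optimum for every intermediate block size.
4. The extended BIC has a sharp maximal path length. Below it the selected model is small, and above it the selected model consists almost entirely of noise variables.

Section 2 reviews earlier work, and Section 3 states the results. Section 4 evaluates the thresholds, and Section 5 concludes. The proofs are in the Appendix.

## 2. Literature Review

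Fan and Lv [4] introduced sure independence screening (SIS) and its iterated version (ISIS). The screening property of FR and OMP under bounded eigenvalues is the subject of [2, 3]. Results that also control the size of the selected model usually restrict the search. Ing and Lai [5] run OMP for $O(\sqrt{n/\log d})$ steps. Luo and Chen prove consistency of the extended BIC among models whose size is comparable to the true size [6], and they stop the sequential Lasso when the criterion begins to increase [7]. These results do not locate the point at which the criterion fails.

Birgé and Massart [8] and Baraud, Giraud, and Huet [9] study the penalties needed when the family of models is fixed in advance, for example all subsets. A greedy path depends on the data, and we show that it needs a smaller penalty. The underestimation of variance after screening is discussed by Fan, Guo, and Hao [10]. Fan, Shao, and Zhou [11] obtain the distribution of the maximum spurious correlation for small models.

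Fitting noise by a sparse model has also been studied as a compression problem. Counting subspaces bounds the exponent by $t/(1-t)$ for every dictionary [12], and specially constructed dictionaries essentially attain this bound [13]. Nakanishi-Ohno et al. [14] study exhaustive search in Gaussian dictionaries by nonrigorous methods of statistical mechanics. For sparse regression codes, both exhaustive [15] and greedy [16] encoding attain the Gaussian distortion-rate function. That regime corresponds to $t\to0$, where our two exponents agree to first order. To our knowledge, neither the greedy exponent for fixed $t$ nor its optimality was known.

Several of our ideas come from elsewhere. The invariance property defining sequential procedures is that of stable compression schemes [17]. The exchangeability step in Theorem 2 is an instance of the sampling lemma of Gärtner and Welzl [18]. Lemma 3(i) is a version of Gluskin's estimate for Gaussian polytopes [19], and Lemma 5 uses the sectioned dictionary and second moment method of [15]. The gap between the two exponents resembles the one found by Addario-Berry and Maillard [20] in the continuous random energy model.

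## 3. The Overfitting Rate of Sequential Screening

### 3.1. Model and Technical Conditions

Consider the model $y=X\beta+\varepsilon$, where $X$ is an $n\times d$ matrix with columns $X_j$, $j\in F=\{1,\dots,d\}$. Let $T$ be the support of $\beta$, $d_0=|T|$, and $\beta_{\min}=\min_{j\in T}|\beta_j|$. We allow $\beta=0$ and then set $\beta_{\min}=1$.

Let $P_S$ be the projection onto the span of $X_S$, and put $Q_S=I-P_S$ and $R(S)=\|Q_Sy\|^2$. The *overfitting exponent* of $S$ is

$$\mathcal E(S)=\frac1{2L}\log\frac{n\sigma^2}{R(S)},\qquad L=\log(d/n).$$

The following conditions are assumed throughout.

**(C1) Normality.** The rows of $X$ are independent $N(0,\Sigma)$ vectors, and $\Sigma_{jj}=1$. The noise $\varepsilon\sim N(0,\sigma^2I)$ is independent of $X$, and $\sigma>0$ is fixed.

**(C2) Eigenvalues.** The eigenvalues of $\Sigma$ lie in $[1/c,c]$ for a constant $c$.

**(C3) Coefficients.** $\|\beta\|\le C_\beta$ for a constant $C_\beta$.

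**(C4) Dimension.** $d/n\to\infty$ and $\log d=o(n\beta_{\min}^4)$.

Normality of the design is assumed as in [2]. The second part of (C4) follows from the growth conditions of [2, 3]. We write "whp" for "with probability tending to one." The letter $C$ denotes a constant that may change from line to line.

### 3.2. OMP and Sequential Procedures

Starting from $S^{(0)}=\emptyset$, OMP forms $S^{(k+1)}$ by adding the index that maximizes $|X_j^TQ_{S^{(k)}}y|$. FR adds the index that minimizes $R(S^{(k)}\cup\{j\})$. For either path, let $k_T=\min\{k:T\subset S^{(k)}\}$.

Deleting predictors that have not yet been chosen does not change what either algorithm has done so far. We take this property as the definition of a much larger class.

**Definition 1.** A *sequential procedure with block size $D$ and budget $M$* is a measurable rule of the following kind. For each pool $J\subset F$, it maps $(y,X_J)$ and an independent random seed to sets $\emptyset=A_0^J\subset A_1^J\subset\dots\subset J$ of *admitted* predictors. With $A_r=A_r^F$, we require for every round $r$:

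**(P1)** $|A_{r+1}^J\setminus A_r^J|\le D$ and $|A_r^J|\le M$.

**(P2)** If $B\cap A_r=\emptyset$, then $A_r^{F\setminus B}=A_r$.

A model is *reachable* if it is a subset of some $A_r$.

Property (P2) holds whenever each round admits the block with the highest score, provided the score depends only on $y$, that block, and the predictors already admitted. The score is otherwise arbitrary.

An algorithm that removes variables also fits the definition: a predictor is admitted when it first enters a working model. Thus the class contains SIS, ISIS with any second stage, forward-backward and swap searches, beam search, iterative hard thresholding, and the Lasso homotopy, each run until its budget is spent. Best subset selection is a single round with a block of the full model size.

For $0<t<1$ and $\delta>0$, define

$$E_0(t)=-\log(1-t),\qquad E_\delta(t)=\sum_{j\ge0}\frac{\min\{\delta,(t-j\delta)_+\}}{1-t+j\delta}. \tag{2}$$

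The number $E_\delta(t)$ is an upper Riemann sum for $E_0(t)=\int_0^t ds/(1-s)$. It is continuous in $\delta\ge0$, exceeds $E_0(t)$ when $\delta>0$, and equals $t/(1-t)$ when $\delta\ge t$.

### 3.3. Theoretical Properties

We use five lemmas. The first is the screening argument of [2, 3], in the form needed here.

**Lemma 1.** *There is a constant $C_0$ such that $k_0=\lceil C_0\beta_{\min}^{-2}\rceil$ satisfies $d_0\le k_0=o(n/\log d)$ and the following holds. For OMP and FR, whp $k_T\le k_0$, and each of the first $k_T$ steps lowers $\log R$ by more than $2\lambda/n$.*

The second says that a sequential procedure cannot arrange for an unusually good continuation to exist among the predictors it has not admitted.

**Lemma 2.** *Fix $t<1$ and a sequential procedure with budget $M\ge n$. There is $\omega=\log(M/n)+\log L+O(1)$ such that whp*

$$\frac12\log\frac{R(T\cup S)}{R(T\cup S\cup B)}\le\frac{|B|L+\omega n}{n-|T\cup S\cup B|-1}$$

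*for all $r$, all $S\subset A_r$, and all $B$ disjoint from $T\cup A_r$ with $|S|+|B|\le tn$.*

**Lemma 3.** *Fix $t,\eta\in(0,1)$. The following hold whp.*

*(i) For every unit vector $u\in\mathbb R^n$, at least $n$ columns satisfy $(X_j^Tu)^2\ge2(1-\eta)L$.*

*(ii) For every $S$ with $|S|\le tn$, fewer than $\eta^2n$ columns satisfy $\|Q_SX_j\|^2>(1+\eta)(n-|S|)$.*

**Lemma 4.** *Let $Y\sim\mathrm{Beta}((N-b)/2,b/2)$, where $1\le b\le N/2$ and $d/b\ge e$. For $\omega\ge20$,*

$$\binom db P\left(-\log Y\ge\frac{b}{N-b}\Big\{2\log\frac db+\log\log\frac db+\omega\Big\}\right)\le e^{-\omega b/4}.$$

**Lemma 5.** *Suppose that $d/n^2\to\infty$ and that $b/n$ and $(N-b)/n$ have positive finite limits. Take a fixed nonzero $y\in\mathbb R^N$ and $d'\asymp d$ independent $N(0,I_N)$ columns. For every $\eta>0$, whp some set $B$ of $b$ columns satisfies*

$$\log\frac{\|y\|}{\|Q_By\|}\ge(1-\eta)\frac{bL}{N-b}.$$

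The main result identifies the best exponent available to a sequential procedure.

**Theorem 1.** *Fix $t\in(0,1)$ and $\delta\in[0,1]$.*

*(a) For every sequential procedure with $D\le(\delta+o(1))n$ and $M\le n(d/n)^{o(1)}$,*

$$\max\{\mathcal E(S):S\text{ reachable},\ |S|\le tn\}\le E_\delta(t)+o_P(1).$$

*(b) OMP and FR attain the bound for $\delta=0$:*

$$\max_{k\le tn}\big|\mathcal E(S^{(k)})+\log(1-k/n)\big|\xrightarrow{P}0.$$

*(c) If $\Sigma=I$ and $d/n^2\to\infty$, the bound is attained for every $\delta>0$. In particular, $\max_{|S|\le tn}\mathcal E(S)\xrightarrow{P}t/(1-t)$.*

Within this budget, improving on the exponent of OMP therefore requires blocks of size proportional to $n$.

Some limit on the budget is necessary, since $M=d$ makes every model reachable. The stated limit is mild. When $\log d/\log n\to\infty$, it allows every polynomial in $n$. Also, by (a) with $\delta=t$, $\log R$ can fall by only $O(L)$ among models of size at most $tn$. Hence a swap search that accepts only moves reducing $R$ by a fraction $1/n$ whp makes $O(nL)$ moves, which is within the budget.

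For independent predictors, OMP is also optimal at the next order.

**Theorem 2.** *Suppose that $\Sigma=I$ and $\log^2d=O(n)$. Fix $t<1$ and put $g=2L+3\log L$.*

*(a) There is a constant $C$ such that, for every sequential procedure with $D\le n/L$, whp*

$$\log\frac{R(U)}{R(U')}\le(g+C)\log\frac{n-|U|}{n-|U'|}$$

*for all $U=T\cup A_r$ and $U'=T\cup A_{r'}$ with $|U|+n/L\le|U'|\le tn$.*

*(b) For OMP and every deterministic sequence $k$ with $2n/L\le k\le tn$,*

$$\log\frac{R(S^{(k_T)})}{R(S^{(k)})}=\{g+O_P(1)\}\log\frac{n-k_T}{n-k}.$$

We now return to the criterion (1). Let $\hat S$ minimize it over $S^{(0)},\dots,S^{(K)}$. For $1<\kappa<\infty$, let $t_\kappa$ be the positive root of

$$(2\kappa+1)t+2(\kappa-1)\log(1-t)=0, \tag{3}$$

and put $t_\infty=0$.

**Theorem 3.**

*(a) Suppose that $\log d/\log n\to\kappa\in(1,\infty]$, and let $K=\lfloor tn\rfloor$ with $0<t<1$. For OMP and FR, if $t>t_\kappa$, then $|\hat S|/K\xrightarrow{P}1$. If $t<t_\kappa$, then whp*

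$$T\subset\hat S\quad\text{and}\quad|\hat S\setminus T|\le(4\kappa+3)(k_T-d_0). \tag{4}$$

*(b) Suppose that $\Sigma=I$, $\log^2d=O(n)$, and $\log d/\log n\to\infty$. Fix $\eta\in(0,1)$ and put*

$$K^*=\frac{3n\log(n/\log d)}{\log d}.$$

*For OMP, if $k_0\le K\le(1-\eta)K^*$, then $\hat S=S^{(k_T)}$ whp. If $K\ge(1+\eta)K^*$, then $|\hat S|\ge(1-o_P(1))K^*$.*

*(c) Replace $|S|/n$ in (1) by $-\log(1-|S|/n)$, and let $K=\lfloor tn\rfloor$ for any fixed $t\in(0,1)$. Then (4) holds whp for every finite $\kappa>1$. Under the assumptions of Theorem 2, OMP gives $\hat S=S^{(k_T)}$ whp.*

Note that (4) gives $\hat S=T$ whenever $T$ lies on the path.

## 4. Numerical Analysis

The numbers in this section come from the limiting formulas; no simulations were run.

At $t=1/2$, formula (2) gives the exponents $0.693$, $0.760$, $0.833$, and $1$ for blocks of size $o(n)$, $n/8$, $n/4$, and $n/2$. Thus exhaustive search over blocks of $n/8$ predictors closes less than a quarter of the gap between OMP and best subset selection.

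For $\Sigma=I$ and $\kappa>2$, the proof of Theorem 3(a) also applies to the exact minimizer of (1) over all models of size at most $tn$, with $t/(1-t)$ in place of $E_0(t)$. That minimizer has size $o_P(n)$ when $t<3/(2\kappa+1)$, and size $(t-o_P(1))n$ when $t>3/(2\kappa+1)$.

**Table 1.** Largest safe model size, as a fraction of $n$, when $d=n^\kappa$.

| $\kappa$ | 2.5 | 3 | 4 | 5 | 10 |
|---|---|---|---|---|---|
| OMP and FR | 0.797 | 0.713 | 0.583 | 0.491 | 0.271 |
| All subsets | 0.500 | 0.429 | 0.333 | 0.273 | 0.143 |

Setting $t=1/2$ in (3) shows that the threshold for the $n/2$ rule of [3] is

$$\kappa=\frac{4\log2+1}{4\log2-2}=4.883\ldots$$

The examples in [3] have $(n,d)=(100,5000)$, so $\kappa\approx1.85$, well inside the safe range. When $d$ grows faster than every power of $n$, no fixed fraction of $n$ is safe.

For independent predictors and $2.5<\kappa<4.883$, the rule succeeds only because the search is incomplete. Models with about $n/2$ predictors have a much smaller BIC than the true model. By Theorem 1(a), no sequential procedure with blocks of size $o(n)$ and the stated budget reaches them.

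## 5. Conclusion and Future Research

OMP and FR fit noise at the highest exponential rate available to sequential screening with sublinear blocks. This rate determines how much of the path the extended BIC can use. It also leads to the corrected penalty of Theorem 3(c).

Theorem 1(a) is not a bound for all polynomial-time algorithms. In particular, (P2) can fail when the score of one predictor depends on other unadmitted predictors, as in ridge or principal component preprocessing. It remains open whether such methods can beat $E_0(t)$. Other open problems are to extend Theorems 1(c) and 2 to correlated predictors, and to find the optimal exponent for budgets $n(d/n)^\theta$ with $0<\theta<1$.

## Appendix

### Proofs of Lemmas and Theorems

We use the following standard facts.

- The unit sphere of $\mathbb R^b$ has a $\rho$-net with at most $(3/\rho)^b$ points, for $\rho\le1$.
- We have $\binom db\le e^{bL+n}$. A set of size $M\ge n$ has at most $(eM/n)^n$ subsets of size at most $n$.
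- A ball of radius $s$ in $\mathbb R^N$ has volume $e^{O(N)}(s/\sqrt N)^N$. A Gaussian vector with covariance $\tau^2I_N$ and any mean falls in it with probability at most $(s\sqrt{e/N}/\tau)^N$.
- The singular values of an $n\times b$ standard Gaussian matrix lie within $\sqrt b+s$ of $\sqrt n$ with probability at least $1-2e^{-s^2/2}$ [21].

Together with chi-square tail bounds and union bounds, these show that $R(T)/n\xrightarrow{P}\sigma^2$ and that whp

$$\|y\|^2\le C_1n,\quad \max_j\|X_j\|^2\le2n,\quad \|X\|_{\rm op}^2\le9cd,\quad \max_{|B|\le n}\|X_B\|_{\rm op}\le\Lambda:=C\sqrt{nL}. \tag{A.1}$$

With $u=Q_Sy/\|Q_Sy\|$, we also have the identity

$$\frac{R(S\cup\{j\})}{R(S)}=1-\frac{(X_j^Tu)^2}{\|Q_SX_j\|^2}. \tag{A.2}$$

We write $\bar\Phi$ for the standard normal tail function, and we take $n$ large throughout.

**Proof of Lemma 1.** Take $C_0>\max\{C_\beta^2,16c^2C_1\}$. Then $d_0\le k_0$, and (C4) gives $k_0\log d=o(n\beta_{\min}^2)$. Hence whp all principal submatrices of $X^TX/n$ of order at most $2k_0$ have eigenvalues at least $1/(2c)$. Also, uniformly in $|S|\le k_0$,

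$$\|P_{S\cup T}\varepsilon\|^2\le Ck_0\log d=o(n\beta_{\min}^2).$$

Suppose that $|S|\le k_0$ and $m=|T\setminus S|\ge1$. Then $\|Q_SX\beta\|^2\ge nm\beta_{\min}^2/(2c)$. Write $(P_{S\cup T}-P_S)y=Xv$ with $v$ supported on $S\cup T$. It follows that $G=\|Xv\|^2\ge nm\beta_{\min}^2/(4c)$. On the other hand,

$$G=(Q_Sy)^TXv\le\max_j|X_j^TQ_Sy|\,\sqrt m\,\|v\|,\qquad \|v\|^2\le 2cG/n.$$

Thus $\max_j(X_j^TQ_Sy)^2\ge n^2\beta_{\min}^2/(8c^2)$. By (A.2), a step of OMP or FR from $S$ lowers $R$ by at least $n\beta_{\min}^2/(16c^2)$.

Since $R\le C_1n$, there are fewer than $k_0$ such steps. Each lowers $\log R$ by at least $\beta_{\min}^2/(16c^2C_1)$, which exceeds $2\lambda/n$ by (C4). □

**Proof of Lemma 2.** Fix $B\subset F\setminus T$ with $1\le b=|B|\le tn$, and run the procedure on the pool $F\setminus B$. Let $\mathcal U_B$ consist of the sets $T\cup S$ for which $S$ is reachable in that run and $|S|+b\le tn$. Then $|\mathcal U_B|\le(eM/n)^n$.

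Condition on $y$, $X_{F\setminus B}$, and the seed. This fixes $\mathcal U_B$. The rows of $X_B$ are now independent Gaussian vectors with a common covariance matrix that is at least $c^{-1}I$.

Fix $U\in\mathcal U_B$. Let $\Pi$ project onto the orthogonal complement of the span of $X_U$ and $y$. This space has dimension $N=n-|U|-1\ge(1-t)n/2$.

Suppose that $R(U\cup B)\le\rho^2R(U)$ for some $\rho<1$, and that $\|X_B\|_{\rm op}\le\Lambda$. Then for some unit vector $v$, the sine of the angle between $Q_UX_Bv$ and $Q_Uy$ is at most $\rho$. Hence $\|\Pi X_Bv\|\le\rho\Lambda$, and some point $v'$ of a fixed $\rho$-net has $\|\Pi X_Bv'\|\le2\rho\Lambda$. The conditional probability of this is at most

$$(3/\rho)^b\big(2\rho\Lambda\sqrt{ec/N}\big)^N\le(CL)^n\rho^{N-b}.$$

Set $\omega=\log(eM/n)+\log(CL)+2$, and choose $\rho$ so that $\rho^{N-b}=e^{-bL-\omega n}$. Summing over $U$, $B$, and $b$ gives a total probability of at most $ne^{-n}$. So whp the asserted inequality holds for all $B$ and all $U\in\mathcal U_B$.

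Finally, suppose that $S\subset A_r$ and $B\cap A_r=\emptyset$ in the actual run. By (P2), $S\subset A_r^{F\setminus B}$, so $T\cup S\in\mathcal U_B$. □

**Proof of Lemma 3.** (i) Put $\zeta=\eta/5$. The restricted invertibility theorem [22] states that a $d\times d$ correlation matrix of norm at most $c$ has a principal submatrix $\Sigma_{JJ}\succeq(1-\zeta)^2I$ with $|J|\ge\lfloor\zeta^2d/c\rfloor$.

For a fixed unit vector $u$, the vector $X_J^Tu$ is therefore distributed as $(1-\zeta)\xi+h$, where $\xi$ is standard Gaussian and independent of $h$. Given $h$, its coordinates exceed $(1-\zeta)^2\sqrt{2L}$ in absolute value independently, each with probability at least $\bar\Phi((1-\zeta)\sqrt{2L})$. The expected number of exceedances is at least $ne^{\zeta L}$. By the Chernoff bound, there are fewer than $2n$ with probability at most $\exp(-ne^{\zeta L}/8)$.

An $e^{-L}$-net has at most $(3e^L)^n$ points, so whp every net point has at least $2n$ exceedances. If $\|u-u'\|\le e^{-L}$, then by (A.1) at most $9cde^{-2L}\le n$ indices have $|X_j^T(u-u')|>1$. Since $(1-\zeta)^4>1-\eta$, part (i) follows.

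(ii) Fix disjoint sets $S$ and $B$ with $|B|=b=\lceil\eta^2n\rceil$. Given $X_S$, the matrix $Q_SX_B$ is distributed as $Q_SG\Gamma^{1/2}$, where $G$ is standard Gaussian, $\operatorname{tr}\Gamma\le b$, and $\|\Gamma\|_{\rm op}\le c$. Its Frobenius norm is a $\sqrt c$-Lipschitz function of $G$, with mean at most $\sqrt{b(n-|S|)}$. Gaussian concentration gives

$$P\{\|Q_SX_B\|_{\rm F}^2>(1+\eta)b(n-|S|)\}\le e^{-n^2/C}.$$

There are $e^{O(nL)}=e^{o(n^2)}$ pairs $(S,B)$, so a union bound completes the proof. □

**Proof of Lemma 4.** For $s<(N-b)/N$, Lemma 2.2 of [23] gives

$$P(Y\le s)\le\Big(\frac{Ns}{N-b}\Big)^{(N-b)/2}\Big(\frac{N(1-s)}b\Big)^{b/2}.$$

Take $s=e^{-bx/(N-b)}$ with $x\ge1$. Since $1-s\le bx/(N-b)$ and $N\le2(N-b)$, the right side is at most $(2exe^{-x})^{b/2}$.

Now let $x$ be the expression in braces in the lemma, so that $x\le(3+\omega)\log(d/b)$. Multiplying by $\binom db\le(ed/b)^b$ gives at most $\{2e^3(3+\omega)e^{-\omega}\}^{b/2}\le e^{-\omega b/4}$. □

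**Proof of Lemma 5.** We may assume that $\eta<1$ and $\|y\|=\sqrt N$. Put $\zeta=\eta/3$. Form $b$ disjoint sections of $m=\lfloor d'/b\rfloor$ columns, so that $\log m=L+O(1)$ and $b/m\to0$. Define $\rho$ by

$$\rho^{N-b+1}=m^{-(1-2\zeta)b}.$$

Let $B$ contain one column from each section. For $\theta\in[1,2]^b$, put $W_{B,\theta}=X_B\theta/\sqrt b$ and

$$Z_B=\operatorname{vol}\{\theta\in[1,2]^b:\|W_{B,\theta}-y\|\le\rho\sqrt N\},\qquad Z=\sum_BZ_B.$$

It suffices to show that $Z>0$ whp. The coordinates of $W_{B,\theta}$ have variance in $[1,4]$, so its density on the ball in question is $e^{O(n)}$. Hence $EZ_B=e^{O(n)}\rho^N$.

*Step 1 (small overlap).* Suppose that $|B\cap B'|=j\le(1-\zeta)b$. The coordinatewise correlation $\gamma$ of $W_{B,\theta}$ and $W_{B',\theta'}$ satisfies $0\le\gamma\le4j/b$. The unshared columns carry at least a fraction $\zeta/4$ of each of $\|\theta\|^2$ and $\|\theta'\|^2$, so also $\gamma\le1-\zeta/4$.

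After standardization, the relevant values $z,z'$ of the two vectors have norm at most $2\sqrt N$. There the ratio of the joint density to the product density is

$$(1-\gamma^2)^{-N/2}\exp\left\{\frac{2\gamma z^Tz'-\gamma^2(\|z\|^2+\|z'\|^2)}{2(1-\gamma^2)}\right\}\le\exp\frac{5N\gamma}{1-\gamma}\le e^{Cj}.$$

Thus $EZ_BZ_{B'}\le e^{Cj}(EZ_B)^2$.

*Step 2 (large overlap).* For every pair, $EZ_BZ_{B'}\le EZ_B^2$. Given $W_{B,\theta}$, the vector $W_{B,\theta'}$ has covariance $(\Delta^2/b)I$, where $\Delta$ is the distance from $\theta'$ to the line $\mathbb R\theta$. It falls in the ball with probability at most $\min\{1,(\rho\sqrt{eb}/\Delta)^N\}$.

Integrate this bound over $\theta'$. The component along $\theta$ ranges over an interval of length at most $\sqrt b$. The orthogonal component contributes at most $N/(N-b+1)$ times the volume of a ball of radius $\rho\sqrt{eb}$ in $\mathbb R^{b-1}$. Therefore

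$$EZ_B^2\le e^{O(n)}\rho^{b-1}EZ_B\le e^{O(n)}m^{(1-2\zeta)b}(EZ_B)^2.$$

*Step 3 (second moment).* The overlap of two independent uniform choices of $B$ is Binomial$(b,1/m)$. It exceeds $(1-\zeta)b$ with probability at most $2^bm^{-(1-\zeta)b}$. Consequently,

$$\frac{EZ^2}{(EZ)^2}\le\exp(be^C/m)+e^{O(n)}m^{-\zeta b}\to1,$$

and $P(Z>0)\ge(EZ)^2/EZ^2\to1$. □

**Proof of Theorem 1.** (a) We first show that, for $\delta'>0$, every sequence $0=t_0\le t_1\le\dots\le t_m\le t$ with increments at most $\delta'$ satisfies

$$\sum_a\frac{t_a-t_{a-1}}{1-t_a}\le E_{\delta'}(t). \tag{A.3}$$

By adding points we may assume that $t_m=t$. The left side equals $\sum_a(e^{\ell_a}-1)$, where $\ell_a=\int_{t_{a-1}}^{t_a}ds/(1-s)$.

The integrand is increasing, so any $j$ of the $\ell_a$ sum to at most its integral over $[(t-j\delta')_+,t]$. Hence, after padding with zeros, $(\ell_a)$ is majorized by the corresponding vector for the partition with endpoints $(t-j\delta')_+$. Karamata's inequality for the convex function $e^\ell-1$ gives (A.3).

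We may assume that $M\ge n$, so that $\omega=o(L)$ in Lemma 2. Fix $\eta>0$ and a reachable $S$ with $|S|\le tn$. Divide the rounds into consecutive stages, ending a stage as soon as it has admitted at least $\eta n$ elements of $S\setminus T$. There are at most $1+1/\eta$ stages, and each admits at most $(\delta+2\eta)n$ such elements.

Let $t_an$ be the number of elements of $S\setminus T$ admitted by the end of stage $a$. Applying Lemma 2 to each stage gives, uniformly in $S$,

$$\frac1{2L}\log\frac{R(T)}{R(T\cup S)}\le\sum_a\frac{t_a-t_{a-1}+\omega/L}{1-t_a-(d_0+1)/n}\le E_{\delta+2\eta}(t)+o(1).$$

Now use $R(S)\ge R(T\cup S)$ and $R(T)/n\xrightarrow{P}\sigma^2$, and let $\eta\to0$.

(b) The upper bound is part (a) with $D=1$. For the lower bound, work on the event of Lemma 3 and divide the path into stages of $\lfloor\eta n\rfloor$ steps.

Consider a stage starting at $S$. Call a column exceptional if $\|Q_SX_j\|^2>(1+\eta)(n-|S|)$. Projected column norms can only decrease during the stage. By (A.2) and Lemma 3(i), an OMP step that selects a nonexceptional column lowers $\log R$ by at least

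$$\frac{2(1-\eta)L}{(1+\eta)(n-|S|)}.$$

Fewer than $\eta^2n$ steps of the stage select an exceptional column. For FR, the same bound holds at every step, because at least one of the $n$ columns in Lemma 3(i) is nonexceptional. Summing over stages and using $\|y\|^2\le C_1n$ gives

$$\mathcal E(S^{(\lfloor tn\rfloor)})\ge\frac{(1-\eta)^2}{1+\eta}\sum_{a=0}^{\lfloor t/\eta\rfloor-1}\frac{\eta}{1-a\eta}-o(1).$$

As $\eta\to0$, the main term tends to $E_0(t)$. The convergence is uniform in $k$, because $\mathcal E(S^{(k)})$ is increasing in $k$, $\mathcal E(\emptyset)=o_P(1)$, and the limit is continuous.

(c) Let $0=t_0<\dots<t_m=t$ be the partition with endpoints $(t-j\delta)_+$, and split $F$ into $m$ groups of nearly equal size. In round $a$, admit the $\lfloor n(t_a-t_{a-1})\rfloor$ available predictors from group $a$ that reduce $R$ most, or all of them if fewer are available. This is a sequential procedure with $D\le\delta n$ and $M\le n$.

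Condition on $y$, $X_T$, and the earlier groups. After projection by $Q_{A_{a-1}}$, the irrelevant columns of group $a$ are independent standard Gaussian vectors in dimension $n-|A_{a-1}|$. By Lemma 5, round $a$ increases $\mathcal E$ by at least $(t_a-t_{a-1})/(1-t_a)-o_P(1)$. These terms sum to $E_\delta(t)-o_P(1)$.

Taking $\delta=t$, and applying (a) to best subset selection, gives the last assertion. □

**Proof of Theorem 2.** (a) Fix $B\subset F\setminus T$ with $n/L\le b=|B|\le3n/L$. The sets $U=T\cup A_r^{F\setminus B}$ are nested, so there is at most one of each size. Given $y$, $X_{F\setminus B}$, and the seed, the ratio $R(U\cup B)/R(U)$ has the beta law of Lemma 4 with $N=n-|U|$.

Apply that lemma with $\omega=20$. Outside an event of probability at most $n^2e^{-5n/L}=o(1)$,

$$\log\frac{R(U)}{R(U\cup B)}\le\frac{(g+21)b}{N-b}\le(g+C)\log\frac N{N-b} \tag{A.4}$$

for all such $B$ and all such $U$ with $|U|\le tn$. The second inequality uses $b/N=O(1/L)$. By (P2), the bound applies in the actual run whenever $U=T\cup A_r$ and $B\cap U=\emptyset$.

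Since $D\le n/L$, the rounds between $U$ and $U'$ can be grouped into stages that each add between $n/L$ and $3n/L$ elements. Summing (A.4) over these stages proves (a).

(b) The upper bound follows from (a) and Lemma 1. For the lower bound, write $R_i=R(S^{(i)})$, let $u_i$ be the normalized residual after $i$ steps, and put $z_i=\max_j|X_j^Tu_i|$.

By Lemma 3(i), whp $z_i^2\ge L$ for all $i<k$. Then (A.1) and (A.2) give

$$0\le u_i^Tu_{i'}=\sqrt{R_{i'}/R_i}\le e^{-(i'-i)L/(4n)},\qquad i<i'\le k. \tag{A.5}$$

*Step 1 (an extra column).* Let $x\sim N(0,I_n)$ be independent of the data, and put

$$p=P(x^Tu_i>z_i\text{ for some }i<k\mid X,y).$$

On this event, OMP run with $x$ as an additional column selects $x$ within $k$ steps. The column $x$ is exchangeable with the $d-d_0$ irrelevant columns. Hence $Ep\le k/(d-d_0+1)$, and $pd=O_P(k)$.

*Step 2 (few correlations are small).* For $L\le z^2\le g$, let $\nu(z)$ be the number of $i<k$ with $z_i\le z$. Put $q=\lceil n/L^2\rceil\le Cn/L^2$. Taking every $q$th of these indices leaves $m=\lceil\nu(z)/q\rceil\le L^2+1$ indices.

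If two retained indices are $l$ places apart, then by (A.5) the variables $x^Tu_i$ and $x^Tu_{i'}$ have conditional correlation $\gamma\le e^{-l/(4L)}$. Considering their sum, the probability that both exceed $z$ is at most

$$\bar\Phi\big(z\sqrt{2/(1+\gamma)}\big)\le\bar\Phi(z)e^{-L(1-\gamma)/4}\le\bar\Phi(z)e^{-\min(l,4L)/32}.$$

Here we used that $e^{z^2/2}\bar\Phi(z)$ is decreasing. The last exponential has a bounded sum over $l\le L^2+1$. The second moment inequality therefore gives $p\ge m\bar\Phi(z)/C$, and so

$$\nu(z)\le Cp\,nL^{-3/2}e^{z^2/2}=Cpd\,e^{-(g-z^2)/2}.$$

Integrating over $z^2\in[L,g]$ yields

$$\sum_{i<k}(g-z_i^2)_+\le Cpd=O_P(k). \tag{A.6}$$

*Step 3 (the gain of each step).* Let $V_i$ be the squared distance from the column selected at step $i+1$ to the span of $y$ and $X_{S^{(i)}}$. By (A.2), $\log(R_i/R_{i+1})=\log(1+z_i^2/V_i)$.

Fix $j\notin T$, and condition on $y$ and all other columns. Let $H$ be the span of $y$ and the first $i$ columns selected in the run without $j$. Whether $j$ is selected at step $i+1$ depends only on the projection of $X_j$ onto $H$. Hence, given that it is selected, $V_i\sim\chi^2_{n-i-1}$. It follows that

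$$\sum_{k_T\le i<k}(V_i-n+i)_+=O_P(k\sqrt n). \tag{A.7}$$

Replace $z_i^2$ by $\min(z_i^2,g)$ and $V_i$ by $\max(V_i,n-i)$, and use $\log(1+s)\ge s-s^2$. This gives

$$\log\frac{R_i}{R_{i+1}}\ge\frac{g-(g-z_i^2)_+}{n-i}-\frac{g(V_i-n+i)_++g^2}{(n-i)^2}.$$

Sum over $k_T\le i<k$. By (A.6), (A.7), and $g=O(\sqrt n)$,

$$\log\frac{R_{k_T}}{R_k}\ge g\log\frac{n-k_T}{n-k}-O_P(k/n).$$

The logarithm on the right is whp at least $k/(2n)$, which proves (b). □

**Proof of Theorem 3.** By Lemma 1, both the original and the modified criterion decrease up to step $k_T$. Hence $T\subset\hat S$ whp in every case.

(a) Put $\alpha=\lim\lambda/(2L)=(2\kappa+1)/(2\kappa-2)$, with $\alpha=1$ for $\kappa=\infty$. By Theorem 1(b), uniformly in $k\le K$,

$$\frac{\mathrm{BIC}(S^{(k)})}{2L}=f(k/n)+o_P(1),\qquad f(s)=\alpha s+\log(1-s).$$

The function $f$ is strictly concave, and $f(0)=0$. If $t>t_\kappa$, its unique minimizer on $[0,t]$ is $t$, so $|\hat S|/K\xrightarrow{P}1$. If $t<t_\kappa$, its unique minimizer is $0$, so $|\hat S|=o_P(n)$.

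It remains to prove (4). For fixed $S\supset T$ with $b=|S\setminus T|\ge1$, spherical symmetry of $\varepsilon$ shows that $R(S)/R(T)$ has the beta law of Lemma 4 with $N=n-d_0$. Apply the lemma with $\omega=\log\log n$ and sum over $b$. Whp, for all such $S$ with $b\le n/(8\kappa)$,

$$\log\frac{R(T)}{R(S)}\le\frac bn\Big(2\log d+\frac12\log n\Big).$$

Therefore

$$\frac{|\hat S\setminus T|\log n}{2n}\le\mathrm{BIC}(\hat S)-\mathrm{BIC}(T)\le\mathrm{BIC}(S^{(k_T)})-\mathrm{BIC}(T)\le\frac{(k_T-d_0)\lambda}{n}. \tag{A.8}$$

Since $2\lambda/\log n\to4\kappa+2$, this proves (4).

(b) First consider $k_T<k<k_T+n/L$. For $B\subset F\setminus T$, let $U_B$ be the first model containing $T$ on the OMP path run without $B$, if there is one by step $k_0$. It is independent of $X_B$. If $k_T\le k_0$ and $B$ is disjoint from $S^{(k_T)}$, then $U_B=S^{(k_T)}$.

Apply Lemma 4 to $R(U_B\cup B)/R(U_B)$ with $\omega=\log\log n$. We have $\log\log d\le\frac12\log n+O(1)$, $n/(n-k)=1+O(1/L)$, and $(\log d)/L=o(\log n)$. Thus whp, throughout this range of $k$,

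$$\log\frac{R_{k_T}}{R_k}\le\frac{k-k_T}{n}\Big(2\log d+\frac23\log n\Big). \tag{A.9}$$

All these models have a larger BIC than $S^{(k_T)}$.

Next let $k_T+n/L\le k\le2K^*$. Since $K^*=o(n)$,

$$\log\frac{n-k_T}{n-k}=\frac{k-k_T}{n}\left\{1+(1+o(1))\frac{k+k_T}{2n}\right\}.$$

Also $\lambda-g=3\log(n/L)$ and $Lk_T/n=o(1)$. Theorem 2(a) now gives, whp and uniformly in $k$,

$$\frac{n\{\mathrm{BIC}(S^{(k)})-\mathrm{BIC}(S^{(k_T)})\}}{k-k_T}\ge3\log\frac nL-(1+o(1))\frac{Lk}{n}-C.$$

Because $K^*\sim3n\log(n/L)/L$, the right side is positive for $k\le(1-\eta')K^*$, for every fixed $\eta'>0$. This proves the first assertion.

At $k=\lfloor(1+\eta)K^*\rfloor$, Theorem 2(b) gives the reverse inequality with $-C$ replaced by $O_P(1)$. The difference is then negative whp. So if $K\ge(1+\eta)K^*$, whp no model of size at most $(1-\eta')K^*$ is selected. This proves the second assertion.

(c) For finite $\kappa$, the limit of the modified criterion divided by $2L$ is $-(\alpha-1)\log(1-s)$. This is positive for $s>0$, so $|\hat S|=o_P(n)$. The modified penalty increases by at least $\lambda/n$ per variable, and by $(1+o(1))\lambda/n$ per variable up to size $k_0$. Thus (A.8) holds with an extra factor $1+o(1)$ on the right, and (4) follows.

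Under the assumptions of Theorem 2, the proof of (A.9) remains valid and excludes $k_T<k<k_T+n/L$. Theorem 2(a) excludes $k_T+n/L\le k\le tn$, because $\lambda-g\to\infty$. □
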